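# Limits of Signal Control from In-Road Queues under Time-Varying Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of Le et al. for BackPressure signal control allows demand to change in every cycle. For constant demand, the downstream queues and turning fractions used by BackPressure are now known to be unnecessary, because proportional allocation of green time is maximally stable. We show that this improvement fails for time-varying demand, in a point-queue model with fixed turning fractions, real-valued arrivals and a suitable initial state. For every ρ > 0 there is a network of two-phase junctions on which proportional allocation has linearly growing queues, although the load never exceeds ρ. On one network of 20 junctions, a single demand of load at most 0.99 does the same to every non-idling rule that is common to all junctions and observes only its own queues, whatever its memory. The non-idling assumption cannot simply be dropped. A rule that can withhold green from any road, uses shared randomness and has one sufficiently large parameter is stable at any given load below one without communication.

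## 1. Introduction

Urban traffic demand changes throughout the day, and following these changes is the main purpose of responsive signal control. In a large network it is also desirable that each junction act on as little outside information as possible. This paper studies the conflict between the two aims.

Le et al. [1] distinguish two approaches to decentralized control. In the first, a junction looks only at the traffic approaching it [2, 3]. In the second, known as BackPressure or max-pressure, it subtracts the downstream queues weighted by the turning fractions [4, 5, 6]; see [7] for a recent review. Le et al. adopt the second approach because it has a stability proof. Their Theorem 1 bounds the long-run mean queue whenever the arrival rates, which may differ in every cycle, stay a fixed distance inside the stability region. It also tolerates bounded measurement errors.

The first approach now has stability proofs too. In closely related models, serving queues in proportion to their lengths is stable for every feasible *constant* demand [8, 9, 10]. In particular, Nilsson and Como [10] prove this for their Generalized Proportional Allocation (GPA), which needs neither routing information nor communication, and they argue that this makes it robust to demand variations. It is natural to expect that the theorem of [1] can be improved in the same way. We find two obstacles.

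The first obstacle is that proportional allocation guarantees *no positive fraction* of capacity under time-varying demand. This happens with two roads per junction, equal saturation flows and fixed turning fractions. A fixed equal split keeps the same traffic bounded.

The second obstacle applies to whole classes of rules. If all junctions use the same rule and see only their own queues, then no non-idling rule is maximally stable under such demand, however much it remembers. No memoryless rule, idling or not, attains the bound of [1] for all bounded measurement errors.

We also show that communication can be avoided if junctions have memory, share a random seed and deliberately hold cars back.

The closest instability results come from queueing theory. Instability below capacity goes back to examples such as [11, 12], and was shown for MaxWeight without downstream terms in [13]. In adversarial queueing [14], FIFO is unstable at arbitrarily low rates [15], and generalized processor sharing can be unstable with temporary sessions [16]. These results concern particular disciplines. Other non-idling disciplines are universally stable in the adversarial model [17], but they read the age or route of each packet, which a queue detector cannot do. Lower bounds for classes of protocols with restricted information appear in [18] and, for a shared channel, in [19]. To our knowledge, neither of the two obstacles above was known.

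Section 2 gives the model and the control rules, and Section 3 states the results. Section 4 describes the two networks, and Section 5 concludes. The proofs are in the appendices.

## 2. Signal Control from In-Road Queues

### 2.1 Notation and Network Description

We follow [1]. Each junction $j$ has its own in-roads and finitely many phases. A phase is a non-negative vector of service rates, and every in-road is served by some phase. A fixed lost time per cycle is absorbed into these rates.

Let $\mathcal C_j$ be the set of non-negative vectors dominated by a convex combination of the phases at $j$. A junction may offer any service vector in $\mathcal C_j$, so it may cut short the green of any in-road. For $x\ge0$, let $\|x\|_j$ be the least $r\ge 0$ such that $(x_i:i\in j)\in r\mathcal C_j$. This quantity is monotone and sublinear in $x$. We write $|x|$ for the $\ell_1$ norm.

A *crossing* is a junction with two in-roads, labelled 1 and 2, and phases $(1,0)$ and $(0,1)$. At a crossing, $\|x\|_j=x_1+x_2$.

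The matrix $p=(p_{ii'})$ of turning fractions is fixed and substochastic, with spectral radius below one. Put
$$G=(I-p^{\mathsf T})^{-1}=\sum_{h\ge0}(p^{\mathsf T})^h .$$

### 2.2 Queue Dynamics Model

In cycle $t$, let $Q(t)$ be the queues, $S(t)$ the offered service, $D(t)$ the departures and $A(t)$ the external arrivals. All are real-valued, and
$$D(t)=S(t)\wedge Q(t),\qquad Q(t+1)=Q(t)-D(t)+A(t)+p^{\mathsf T}D(t).\tag{1}$$
The vectors $A(t)$ are independent over time, with entries in $[0,a_{\max}]$ and means $a(t)$. In our counterexamples demand is deterministic, so $A(t)=a(t)$.

Controllers observe $\hat Q(t)=Q(t)+\delta(t)\ge0$. The errors satisfy $|\delta_i(t)|\le\delta_{\max}$ and may depend on the past.

### 2.3 In-Road Control Policies

An *in-road rule* chooses a junction's service from the time, the history of its own measured queues and, optionally, a random seed shared by all junctions. The seed is independent of the arrivals. Junctions with the same phases use the same function. That function may be designed for the network at hand, need not be continuous, and may treat in-roads 1 and 2 differently.

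At a crossing, the *proportional rule* with parameter $\kappa\ge0$ is
$$S_i=\frac{\hat Q_i}{\kappa+\hat Q_1+\hat Q_2}.\tag{2}$$
For $\kappa=0$ this is the proportional benchmark of [1]. For $\kappa>0$ it is GPA [10].

Let $d=S_1\wedge\hat Q_1+S_2\wedge\hat Q_2$. We call a rule for crossings

- *non-idling* if always $d=\min\{1,\hat Q_1+\hat Q_2\}$;
- *nearly non-idling* if, for some $B$, we have $d\ge0.99$ whenever $\hat Q_1+\hat Q_2\ge B$;
- *memoryless* if $S$ is a fixed function of the current $(\hat Q_1,\hat Q_2)$.

Our positive result uses the following *random frame rule*, defined for any junction. It has one integer parameter $M\ge2$. Put $\gamma=M^{-1/4}$ and divide time into epochs of $H=M^{M+1}$ cycles.

1. At the start of an epoch, use the shared seed to draw a fresh $l$ uniformly from $\{1,\dots,M\}$. Divide the epoch into frames of $m=M^l$ cycles. Write $\hat Q[k]$ for the measurement at the start of frame $k\ge0$, and set $r[-1]=\hat Q[0]$.
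2. At the start of frame $k$, compute for each $i\in j$
$$z_i[k]=\Big(\hat Q_i[k]-(r_i[k-1]-\gamma m)^+\Big)^+,\qquad s_i[k]=\frac{z_i[k]}{\max\{1,\|z[k]/m\|_j\}},$$
and set $r_i[k]=\hat Q_i[k]-s_i[k]$.
3. Offer $S=s[k]/m$ in every cycle of the frame.

Thus a junction tries to serve the previous frame's arrivals, and releases its older backlog $r$ only at the small rate $\gamma$.

## 3. Mathematical Results – Stability under Time-Varying Demand

### 3.1 Load and Queueing Stability

A demand has *load at most* $\rho$ if
$$\|Ga(t)\|_j\le\rho\qquad\text{for every junction } j\text{ and every cycle } t .$$
If $\rho<1$, there is an $\epsilon>0$ such that every $a(t)+\epsilon\mathbf 1$ lies in the stability region of [1]. This is the demand hypothesis of their Theorem 1.

Let $Q^\Sigma=\sum_iQ_i$. A policy is *uniformly stable at load* $\rho$ if, for all $a_{\max}$ and $\delta_{\max}$, there is a $K$ such that
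$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q^\Sigma(t)\le K\tag{3}$$
for every initial state, every demand of load at most $\rho$ and all admissible errors.

This is the form of guarantee in [1]. We use it only as a benchmark, and we read it with exact turning fractions and an all-red phase at every crossing. In that case, with $w=(I-p)Q$, the drift of $\frac12\sum_i Q_i^2$ is at most $w\cdot(Ga-S)$ plus a constant. Cyclic phase BackPressure maximizes $w\cdot S$ up to a constant, so the drift is at most $-\epsilon Q^\Sigma$ plus a constant. Hence (3) holds on networks of crossings at every load below one.

### 3.2 Main Theoretical Results

For comparison, we first record an elementary guarantee that needs no adaptation.

**Proposition 1.** *In a network of crossings, suppose that always $D_i\ge Q_i\wedge\frac12$. Then the queues stay bounded under every deterministic demand of load at most $1/2$.*

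This covers the fixed equal split. It also covers the non-idling rule that passes any unused part of a road's half to the other road. The proportional rule has no such guarantee.

**Theorem 1.** *For every $\rho\in(0,1)$ there is a network of crossings with the following property. For every $\kappa\ge0$ there are an initial state and a deterministic demand of load at most $\rho$ under which rule (2), with exact measurements, gives*
$$Q^\Sigma(t)\ge\rho t/28\qquad\text{for all }t .$$
*Moreover, $a(t+1)-a(t)\to0$.*

Changing the formula for the green split does not restore maximal stability.

**Theorem 2.** *There is a network $\mathcal N$ of 20 crossings for which the following hold.*

*(a) There are one initial state and one deterministic demand of load at most $0.99$ under which every non-idling in-road rule, with exact measurements and any value of the seed, gives $\liminf_t Q^\Sigma(t)/t>0$.*

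*(b) For every deterministic, nearly non-idling in-road rule, the same conclusion holds for some initial state, deterministic demand of load at most $0.99$ and bounded deterministic errors. The error bound depends on the rule's threshold $B$.*

*(c) No memoryless in-road rule is uniformly stable at load $0.99$ on the network consisting of $\mathcal N$ and one isolated crossing.*

We have not optimized the constant $0.99$. By Proposition 1, it cannot be replaced by $1/2$ in (a). The next result shows that (a) is false without the non-idling assumption.

**Theorem 3.** *Fix any network, $\rho<1$, $a_{\max}$ and $\delta_{\max}$. For every sufficiently large $M$, the random frame rule satisfies (3) for all demands of load at most $\rho$, with $K$ independent of the initial state, the demand and the errors.*

Here $M$ depends on $\delta_{\max}$, so Theorem 3 is a converse to part (a) only. The resulting $K$ is very large, and we do not propose this rule for practical use.

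## 4. The Networks – Construction and Mechanism

### 4.1 Large Ring Network

Theorem 1 uses a one-way ring road that repeatedly crosses itself. For integers $\Lambda$ and $n$, the in-roads are $U_k$ and $V_k$, with $k$ taken modulo $\Lambda n$. Cars move along
$$\cdots\to U_k\to V_k\to U_{k+1}\to\cdots$$
At each step a fraction $\theta=1-\beta/n$ continues and the rest leave, where $\beta=\rho/28$. Crossing $k$ has in-roads $U_k$ and $V_{k+n}$.

We construct a jam that travels around the ring. Its thin leading edge must cross its dense body. Rule (2) gives the leading edge little green, so the jam does not disperse. Few cars leave while the jam moves by its own length, and light demand that follows the jam more than replaces them.

### 4.2 Small Network

The network $\mathcal N$ has ten *sites* $j\in\mathbb Z/10\mathbb Z$, each with twin crossings $j^+$ and $j^-$. In-road 1 of $j^+$ and in-road 2 of $j^-$ are called *early*. The other two are *late*.

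Each early road of site $j$ sends a fraction $0.45$ of its departures to each late road of site $j$. Each late road sends $0.45$ to each early road of site $j+1$. Every road has the same turning fractions, so knowing them does not tell a crossing which of its roads is early.

The demand will give all four roads of a site the same total inflow in every cycle. The twins then have identical histories. Any preference for in-road 1 favours an early road at one twin and a late road at the other, so it cancels. Queued cars are therefore split equally between early and late roads. They represent more future work for the next site than for their own, which lets the backlog grow as it moves on. Repeated visits to a station play a similar role in [12].

## 5. Conclusion

Constant and time-varying demand place different requirements on decentralized control. Proportional allocation is maximally stable for the former and can fail at any positive load for the latter. Every common non-idling in-road rule loses a fixed part of capacity, while deliberate idling with memory and shared randomness can make the loss arbitrarily small.

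The best constant in Theorem 2(a) remains open between $1/2$ and $0.99$. Our examples start from non-empty networks, and Theorem 2 does not cover private randomness or rules tuned separately for each junction.

## Appendix A. Proof of Theorem 1

### A.1 The Shape of the Jam

In the next lemma, $\phi$ describes the flow along the ring and $\tau$ describes the queues at the crossings.

**Lemma 1.** *Let $0<\beta<1$. There are an integer $\Lambda\ge\max\{10,1/\beta\}$ and smooth functions $\phi>0$ and $\tau\ge0$ on $\mathbb R/\Lambda\mathbb Z$ such that, with $\tau_-(x)=\tau(x-1)$:*

1. *$\tau$ is supported in $[0,5/4]$, and $\sum_{k=0}^{\Lambda-1}\tau(x+k)=1$ for all $x$;*
2. *$\phi(x)+\phi(x+1)$ is at most $1$ everywhere, equals $1$ on $[0,3/2]$, and is at most $1/5$ on $[2,\Lambda-1]$;*
3. *$\int\phi\le2$;*
4. *$\big((1-\tau-\tau_-)\phi\big)'\ge-\beta\phi/2$.*

*Proof.* Let $\chi$ be smooth and non-decreasing on $\mathbb R$, equal to $0$ for $x\le0$ and to $1$ for $x\ge1/4$. Put $\tau(x)=\chi(x)-\chi(x-1)$ on $[0,\Lambda]$. Property 1 follows by telescoping.

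The function $1-\chi$ is non-negative with bounded second derivative, so $\chi'\le c\sqrt{1-\chi}$ for some $c$. Choose $\eta>0$ with $c\sqrt\eta\le\beta$, and set
$$b=\frac1\Lambda,\qquad b_0=\frac{b\eta}{1+\eta},\qquad \ell(x)=\frac{b\eta}{1+\eta-\chi(x)} .$$
Then $\ell$ rises from $b_0$ to $b$ on $[0,1/4]$. Define
$$\phi(x)=\begin{cases}\ell(x)+(1-b_0-b)\,\chi(x-\frac12),&0\le x\le1,\\ 1-\phi(x-1),&1\le x\le2,\\ \ell(x-2),&2\le x\le\frac52,\\ b_0,&\Lambda-1\le x\le\Lambda.\end{cases}$$
On $[5/2,\Lambda-1]$, let $\phi$ decrease smoothly from $b$ to $b_0$, constant near both ends, with $\phi'\ge-\beta\phi/2$. This is possible for large $\Lambda$, since $b/b_0$ does not depend on $\Lambda$.

By construction, $\phi(x)+\phi(x+1)=1$ on $[0,3/2]$. On $[3/2,2]$ the two terms are at most $1-b$ and $b$. On $[2,\Lambda-1]$ both are at most $b$. On $[\Lambda-1,\Lambda]$ they are at most $b_0$ and $1-b_0$. This proves property 2. Property 3 holds because $\int_0^2\phi=1$ and $\phi\le1/\Lambda$ elsewhere.

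For property 4, let $J=(1-\tau-\tau_-)\phi$. On $[0,1/4]$ we have $J=(1-\chi)\ell=b\eta-\eta\ell$, so
$$-J'=\frac{\eta\chi'}{\eta+1-\chi}\,\phi\le\frac{c\sqrt\eta}{2}\,\phi\le\frac\beta2\,\phi .$$
On $[1/4,2]$ we have $J=0$. On $[2,9/4]$, the function $J=\chi(x-2)\ell(x-2)$ is non-decreasing. On the rest of the circle $J=\phi$, and the bound holds by construction. ∎

### A.2 Proof of the Theorem

We prescribe the queues, compute the departures that rule (2) produces, and solve (1) for the arrivals. We then check that these arrivals are non-negative and have small load.

*Step 1: flows.* Take $\beta=\rho/28$ and apply Lemma 1. Define
$$g=(\tau_-\phi)',\qquad \xi(x)=\sum_{l=1}^4(-1)^l g(x+l),\qquad f_U=\phi+\frac\xi n,\qquad f_V=\phi+\frac{\xi+g}n .$$
Since $\xi(x)+\xi(x+1)=g(x+5)-g(x+1)$,
$$F(x):=f_U(x)+f_V(x+1)=\phi(x)+\phi(x+1)+\frac{g(x+5)}n .$$
The last term is supported in $[\Lambda-4,\Lambda-11/4]\subset[2,\Lambda-1]$. For large $n$, property 2 therefore gives $F\le1$ everywhere and $F=1$ on the support of $\tau$. Also $f_U,f_V>0$ for large $n$.

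*Step 2: queues.* For $t\ge1$, put $x_k=k/n-\beta^{-1}\log t$ and
$$h(x,t)=\max\Big\{1,\ \frac{\kappa}{1-F(x)+t^{-1/4}}\Big\},\qquad W(x,t)=\frac{\beta t}{n}\,\tau(x)+h(x,t).$$
Prescribe
$$Q_{U_k}(t)=f_U(x_k)\,W(x_k,t),\qquad Q_{V_k}(t)=f_V(x_k)\,W(x_k-1,t).\tag{4}$$
Since $x_{k+n}=x_k+1$, the total queue at crossing $k$ is $FW$, evaluated at $x_k$. Under (2), its departures are $D_i=Q_i/\max\{1,\kappa+FW\}$. We claim that
$$W\le\max\{1,\kappa+FW\}\le(1+t^{-1/4})W .$$
The upper bound follows from $W\ge1$ and $\kappa\le W(1-F+t^{-1/4})$. For the lower bound, if $\tau>0$ then $F=1$. If $\tau=0$ then $W=h$, so either $W=1$ or $\kappa\ge W(1-F)$. Consequently, for fixed $n$ and $t\to\infty$,
$$D_{U_k}(t)=f_U(x_k)+o(1),\qquad D_{V_k}(t)=f_V(x_k)+o(1).$$

*Step 3: arrivals.* In one cycle, $x_k$ changes by $-1/(\beta t)+O(t^{-2})$. So for smooth $\psi$, the increment of $\beta t\,\psi(x_k)$ is $(\beta\psi-\psi')(x_k)+o(1)$. The function $h$ is $O(t^{1/4})$ and changes by $O(t^{-1/2})$ per cycle, so it contributes $o(1)$ to the increments of (4).

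The arrivals that make (1) hold exactly are therefore $a_{U_k}(t)=\Psi_U(x_k)+o(1)$ and $a_{V_k}(t)=\Psi_V(x_k)+o(1)$, where
$$\begin{aligned}\Psi_U(x)&=\tfrac1n\big[\beta\tau f_U-(\tau f_U)'\big](x)+f_U(x)-\theta f_V(x-\tfrac1n),\\ \Psi_V(x)&=\tfrac1n\big[\beta\tau_-f_V-(\tau_-f_V)'\big](x)+f_V(x)-\theta f_U(x).\end{aligned}$$
Substituting $\theta=1-\beta/n$ and $f_V-f_U=(\tau_-\phi)'/n$ gives, uniformly in $x$,
$$\begin{aligned}n\Psi_U&=\beta(1+\tau)\phi+\big((1-\tau-\tau_-)\phi\big)'+O(1/n),\\ n\Psi_V&=\beta(1+\tau_-)\phi+O(1/n).\end{aligned}$$
By property 4, both are at least $\frac\beta2\min\phi-O(1/n)$. By Riemann summation and properties 1 and 3,
$$\sum_k(\Psi_U+\Psi_V)(x_k)=\beta\int(2+\tau+\tau_-)\phi+O(1/n)\le6\beta+O(1/n).$$
Fix $n$ large, independently of $\kappa$, and then fix $t_0$ large. For all $t\ge t_0$ we obtain $a(t)\ge0$ and $|a(t)|\le7\beta$.

*Step 4: load and growth.* Every entry of $G$ is at most $1/(1-\theta^{2\Lambda n})\le1/(1-e^{-2})<2$. Hence $(Ga(t))_i\le14\beta$, and each crossing has load at most $28\beta=\rho$.

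Start the network in state (4) at time $t_0$. By the choice of $a(t)$, it follows (4) forever. Since $F=1$ on the support of $\tau$, property 1 gives
$$Q^\Sigma(t)\ge\frac{\beta t}{n}\sum_k\tau(x_k)=\beta t .$$
Finally, $a(t+1)-a(t)\to0$, because $\Psi_U$ and $\Psi_V$ are uniformly continuous and the increments of $x_k$ tend to zero. Moving the time origin to $t_0$ completes the proof. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

### B.1 Lemmas

The first lemma gives a demand on $\mathcal N$ that drains site 0 while filling site 1. Think of $\bar d_j$ as the departures from each crossing of site $j$, and of $v_j$ as the change in its total queue.

**Lemma 2.** *Suppose that*

- *$v_0=-0.099$ and $\bar d_0\in[0.99,1]$;*
- *$v_1\in[0,0.1]$ and $\bar d_1\in[0.9,1]$;*
- *$v_j=0$ and $\bar d_j=0.9$ at the other sites.*

*Put $\alpha_j=\bar d_j+v_j$. Give each early and each late road of site $j$ the respective external arrivals*
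$$\tfrac12(\alpha_j-0.9\,\bar d_{j-1})\qquad\text{and}\qquad\tfrac12(\alpha_j-0.9\,\bar d_j).\tag{5}$$
*These arrivals are non-negative and have load at most $0.99$.*

*Proof.* For $j\ne0$, non-negativity follows from $\alpha_j\ge0.9$. At site 0 we have $\alpha_0\ge0.891>0.9\,\bar d_9$ and $\alpha_0-0.9\,\bar d_0=0.1\,\bar d_0-0.099\ge0$.

Let $\lambda_j^E$ and $\lambda_j^L$ be the sums of $Ga$ over the early and the late roads of site $j$. Each sum is split equally between its two roads. Put $y_j=0.9(\lambda^L_{j-1}-\bar d_{j-1})$. The equation $Ga=a+p^{\mathsf T}Ga$ gives
$$\lambda_j^E=\bar d_j+v_j+y_j,\qquad\lambda_j^L=\bar d_j+1.9v_j+0.9y_j,\qquad y_{j+1}=1.71v_j+0.81y_j .$$
The load of either crossing of site $j$ is thus
$$\tfrac12(\lambda_j^E+\lambda_j^L)=\bar d_j+1.45v_j+0.95y_j .$$
Every $y_j$ is increasing in $v_1$, so we may take $v_1=0.1$. Solving the cyclic recursion gives
$$0<y_2=\frac{1.71\,(0.1-0.81\cdot0.099)}{1-0.81^{10}}<0.039,\qquad y_1=-1.71\cdot0.099+0.81^9y_2<-0.1634,$$
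and $0<y_j\le y_2$ for $j\ne1$. The load is therefore at most

- $1+0.145-0.95\cdot0.1634<0.99$ at site 1;
- $1-1.45\cdot0.099+0.95\cdot0.039<0.9$ at site 0;
- $0.9+0.95\cdot0.039<0.94$ elsewhere. ∎

The second lemma is a discrete form of the Lipschitz property of the Harrison–Reiman reflection map [20].

**Lemma 3.** *Let $Q$ and $\hat Q$ solve (1) with the same initial state and the same service sequence, but with arrivals $a$ and $\hat a$. If every entry of $\sum_{s<t}(a(s)-\hat a(s))$ has absolute value at most $b$ for all $t$, then $|Q_i(t)-\hat Q_i(t)|\le2b\,(G\mathbf 1)_i$.*

*Proof.* The cumulative departures $C(t)=\sum_{s<t}D(s)$ satisfy
$$C(t+1)=\big(C(t)+S(t)\big)\wedge\Big(Q(0)+\sum_{s<t}a(s)+p^{\mathsf T}C(t)\Big),$$
and likewise for $\hat C$. The vector $u=bG\mathbf 1$ satisfies $u=b\mathbf 1+p^{\mathsf T}u$. By induction, $|C_i-\hat C_i|\le u_i$. Summing (1) then gives $|Q_i-\hat Q_i|\le b+u_i+(p^{\mathsf T}u)_i=2u_i$. ∎

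### B.2 Proofs

*Proof of Proposition 1.* Let $x=GQ$, so that $x=Q+p^{\mathsf T}x$ and $x(t+1)=x(t)+Ga(t)-D(t)$. We show by induction that $x\le u:=G(Q(0)+\mathbf 1)$. If $Q_i(t)\ge1/2$, then $x_i$ does not increase. Otherwise $x_i(t+1)\le1+(p^{\mathsf T}u)_i\le u_i$. Since $Q\le x$, the queues are bounded. ∎

*Proof of Theorem 2.* We first define a reference backlog $\bar q_j(t)$. Divide time into stages of lengths $T_0=200$ and $T_{k+1}=\lfloor1.01T_k\rfloor$. During stage $k$, the sites $k$ and $k+1$ (modulo 10) are *active*:

- $\bar q_k$ falls linearly from $0.099\,T_k$ to $0$;
- $\bar q_{k+1}$ rises linearly from $0$ to $0.099\,T_{k+1}$;
- all other $\bar q_j$ are zero.

Put $v_j(t)=\bar q_j(t+1)-\bar q_j(t)$. Up to a rotation of the sites, $v(t)$ is as in Lemma 2.

During stage $k$ we have $\sum_j\bar q_j\ge0.099\,T_k$. We also have $t\le201\,T_k$, since $T_{k+1}\ge1.005\,T_k$. Hence $\sum_j\bar q_j(t)$ grows at least linearly.

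**(a)** Put $q_j=0.9+\bar q_j$ and $\bar d_j=\min\{1,q_j\}$. The draining site has $\bar q_j\ge0.099$ at the start of every cycle of its stage. Lemma 2 therefore applies in every cycle, and we use the demand (5). Start each road of site $j$ with $q_j(0)/2$ cars. Neither choice depends on the rule.

We claim that the twins of site $j$ always have identical histories, each with total queue $q_j(t)$. Suppose this holds up to time $t$. The twins then make the same departures $(D_1,D_2)$, and $D_1+D_2=\bar d_j$ because the rule is non-idling. One early road has label 1 and the other has label 2, so together they discharge $\bar d_j$. The same is true of the late roads. By (5), every road of site $j$ receives exactly $\alpha_j/2$ cars in total. The twins thus remain identical, with new total queue
$$q_j(t)-\bar d_j+\alpha_j=q_j(t+1).$$
This proves the claim, and so $Q^\Sigma(t)\ge2\sum_j\bar q_j(t)$.

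**(b)** For each site $j$, run the rule on an auxiliary isolated crossing with exact measurements and initial total queue $\bar q_j(0)$. Let $q_j(t)$ and $d_j(t)$ be its total queue and total departures. Define
$$\bar d_j(t)=\begin{cases}\max\{d_j(t),0.99\}&\text{if site } j\text{ is active},\\0.9&\text{otherwise},\end{cases}$$
and give each of its two roads $\alpha_j/2=(\bar d_j+v_j)/2$ arrivals in cycle $t$. This is well defined, because $d_j(t)$ does not depend on the arrivals in cycle $t$.

The difference $\zeta_j=q_j-\bar q_j$ starts at zero and has increments $\bar d_j-d_j\le1$. If $\zeta_j\ge B$, then $q_j\ge B$, so $d_j\ge0.99$ and the increment is not positive. In an active cycle the increment is non-negative. After an inactive cycle, $\zeta_j=q_j\ge0$. Hence $0\le\zeta_j\le B+1$ at all times.

Copy the auxiliary queues and services to both twins of each site, and call the result $(\hat Q,S)$. As in (a), it solves (1) on $\mathcal N$ with the formal arrivals $\hat a$ obtained from (5) by keeping $\alpha$ and replacing $\bar d$ with $d$. Let $a$ be the demand (5) itself. By Lemma 2, $a$ is non-negative with load at most $0.99$. The cumulative difference between $a$ and $\hat a$ is at most $0.45(B+1)$ on each road.

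Let $Q$ solve (1) with arrivals $a$, services $S$ and $Q(0)=\hat Q(0)$. By Lemma 3, $\delta=\hat Q-Q$ is bounded. With these deterministic errors the crossings observe $\hat Q$, so the rule does choose $S$. Thus $Q$ is the controlled process, and $Q^\Sigma\ge2\sum_j\bar q_j-O(1)$.

**(c)** If the memoryless rule is nearly non-idling, apply (b). Otherwise there are arbitrarily large states at which its departures satisfy $D_1+D_2<0.99$. Start the isolated crossing in such a state, with exact measurements and constant demand $(D_1,D_2)$. It stays there forever. So no single $K$ satisfies (3). ∎

## Appendix C. Proof of Theorem 3

Throughout, $c$ denotes constants that may depend on the network, $\rho$, $a_{\max}$ and $\delta_{\max}$, but not on $M$. Fix an epoch. Let $a[k]$ and $X[k]$ be the averages of $a(t)$ and $A(t)$ over frame $k$.

### C.1 A Lemma on Random Time Scales

A bounded sequence changes little between adjacent windows of a randomly chosen scale. This idea is due to Drucker [21]. We combine it with frame-by-frame forwarding, as in stop-and-go queueing [22].

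**Lemma 4.** *For frames of length $m=M^l$, let $\Delta_l=\frac mH\sum_{k\ge1}|a[k]-a[k-1]|$. Then $\frac1M\sum_{l=1}^M\Delta_l\le cM^{-1/2}$.*

*Proof.* Give the epoch the uniform probability measure. Let $f_l$ be the function obtained by averaging $a(t)$ over consecutive blocks of length $M^l$. The differences $f_l-f_{l+1}$ are orthogonal, so $\sum_l\|f_l-f_{l+1}\|_{L^2}^2\le c$.

Adjacent frames lie in the same block of length $M^{l+1}$, apart from at most a fraction $1/M$ of the pairs. Hence $\Delta_l\le c\|f_l-f_{l+1}\|_{L^2}+c/M$. The claim follows from the Cauchy–Schwarz inequality. ∎

### C.2 Proof of the Theorem

Take $M$ so large that $3\delta_{\max}\le\gamma M$ and $2\gamma\|G\mathbf 1\|_j\le1-\rho$ for every $j$.

*Step 1: the requests are nearly feasible.* The total departures from road $i$ in frame $k$ lie between $s_i[k]\wedge Q_i[k]$ and $s_i[k]$. Since $s\le z\le\hat Q$, they lie between $s_i[k]-\delta_{\max}$ and $z_i[k]$. For $k\ge1$, the definition of the rule therefore gives
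$$\begin{aligned}z[k]&\le\big(\hat Q[k]-\hat Q[k-1]+s[k-1]+\gamma m\mathbf 1\big)^+\\&\le mX[k-1]+p^{\mathsf T}z[k-1]+2\gamma m\mathbf 1 .\end{aligned}$$
Also $z[0]\le\gamma m\mathbf 1$. Iterating, we obtain
$$\frac{z[k]}m\le Ga[k]+2\gamma G\mathbf 1+e[k],\qquad e[k]=\sum_{h=0}^{k-1}(p^{\mathsf T})^h\big(X[k-1-h]-a[k]\big)^+ .$$
By convexity, $\|Ga[k]\|_j\le\rho$. Hence $\|z[k]/m\|_j\le1+c|e[k]|$. The part of the request that is refused thus satisfies
$$z_i[k]-s_i[k]=s_i[k]\big(\|z[k]/m\|_j-1\big)^+\le cm\,|e[k]| .\tag{6}$$

*Step 2: little is refused on average.* Let $O=cm\sum_k|e[k]|$ be the sum of the bounds (6) over the epoch. It depends only on $l$ and this epoch's arrivals, so it is independent of the queues at the start of the epoch. Also $O\le cH$.

Given $l$, independence of the arrivals yields $\mathbb E|X[k]-a[k]|\le cm^{-1/2}$. The difference $a[k-1-h]-a[k]$ is a sum of $h+1$ consecutive differences, and the norms of $(p^{\mathsf T})^h$ decay geometrically. Hence
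$$\mathbb E[O\mid l]\le cH\,(m^{-1/2}+\Delta_l).$$
Since $m\ge M$, Lemma 4 gives $\mathbb E\,O\le cHM^{-1/2}$.

*Step 3: drift.* The rule gives
$$r_i[k]\le(r_i[k-1]-\gamma m)^++z_i[k]-s_i[k].$$
In the last frame, therefore, $r_i\le(\hat Q_i[0]-\gamma H)^++O$. The queue at the end of the epoch exceeds this $r_i$ by at most $cm\le cH/M$. If $q$ and $q'$ denote $Q_i$ at the start and end of the epoch, then
$$q'\le(q-\gamma H)^++Y,\qquad Y=O+cH/M .$$
Since $\gamma=M^{-1/4}$, we have $\mathbb EY\le\gamma H/2$ for large $M$. Squaring gives
$$\mathbb E\big[(q')^2-q^2\mid q\big]\le-2q\,(\gamma H-\mathbb EY)+cH^2\le-\gamma Hq+cH^2 .$$
Summing over epochs, the long-run average of $\mathbb Eq$ is at most $cH/\gamma$, whatever the initial state. A queue changes by at most $cH$ within an epoch. Summing over the in-roads proves (3) with $K=cH/\gamma$. ∎
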